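\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Matrix Inversion Is Harder Than Low-Accuracy Exponentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sachdeva and Vishnoi reduced the inversion of a positive-definite matrix of
condition number $\kappa$ to a few matrix exponentials, each computed with
error polynomially small in $\kappa$. We determine the cost of inversion when
the exponentials have a larger error $\eta$: the optimal number of
matrix-vector products is $\kappa^{1/(\log_2(1/\eta)\pm O(1))}$. The lower
bound holds even for the task of improving the accuracy of an exponential by a
constant factor. If error $\eta$ can be bought at price $\eta^{-\gamma}$, the
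optimal cost is $2^{\sqrt{2\gamma\log_2\kappa}}$ up to polylogarithmic
factors. The proofs use a two-call recursion over shifts of the matrix, and a
tridiagonal matrix all of whose exponentials are nearly diagonal.
\end{abstract}

\maketitle

\section{Inversion vs.\ Low-Accuracy Exponentiation}

Let $A$ be a symmetric matrix with $\kappa^{-1}I\preceq A\preceq I$. For a
time $t\ge0$ and a vector $v$, an \emph{$\eta$-exponential} is any vector $u$
with
\[
\|u-e^{-tA}v\|\le\eta\|v\|.
\]
Orecchia, Sachdeva and Vishnoi \cite{OSV} computed such vectors from
polylogarithmically many linear solves, and used them to partition graphs.
Sachdeva and Vishnoi \cite{SV} proved a converse: $A^{-1}$ is approximated by
a sum $\sum_jw_je^{-t_jA}$ with polylogarithmically many terms (see also
\cite{BM}). The weights in this sum add up to $\Omega(\kappa)$, so their
reduction calls for an $\eta$ that is polynomially small in $\kappa$; compare
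\cite[Section 6.6]{SVsurvey}.

For linear systems, the difference between low and high accuracy hardly
matters, because iterative refinement turns one into the other. It is natural
to ask whether this is true of exponentials. Does a routine with constant
error, or with a running time polynomial in $1/\eta$, already yield a fast
solver? We have not found this question in the literature, and for constant
$\eta$ we know of no earlier bound better than the $O(\sqrt\kappa)$ of
conjugate gradients, which ignores the routine. We answer the question with
nearly matching upper and lower bounds.

To \emph{invert} $A$ will mean, given $b$, to output $x$ with
$\|x-A^{-1}b\|_A\le\frac12\|A^{-1}b\|_A$, where $\|x\|_A^2=x^\top Ax$.
Refinement reduces $\frac12$ to $\varepsilon$ with $O(\log1/\varepsilon)$
repetitions. An algorithm knows $\kappa$, and accesses $A$ only through exact
\emph{products} $v\mapsto Av$ and an oracle for exponentials. It uses exact
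arithmetic and may be adaptive and randomized. It must succeed with
probability at least $2/3$ in every dimension, for every $A$ and $b$, and for
every oracle that meets its specification. Costs are worst-case, and
logarithms are to base $2$.

\begin{theorem}\label{thm:fixed}
Let $\eta=2^{-B}$ with $B\ge12$, and let $Q$ be the least number of products
with which $A$ can be inverted when $\eta$-exponentials are free. Then
\[
\left\lfloor\tfrac18\,\kappa^{1/(B+6)}\right\rfloor\ \le\ Q\ \le\
64\,\kappa^{1/(B-11)}.
\]
The upper bound is achieved by a deterministic algorithm that uses
$O(B^2\kappa^{1/(B-11)})$ exponentials. The lower bound also holds for
computing a single $(\eta/256)$-exponential at a given time $t\le\kappa$.
\end{theorem}

Roughly, each factor of $1/\eta$ in the condition number doubles the cost.
Thus a sufficiently small constant error brings the exponent of $\kappa$ as
close to zero as we like. On the other hand, a reduction of polylogarithmic
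cost exists if and only if $B=\Omega(\log\kappa/\log\log\kappa)$. The last
assertion says that exponentials have no analogue of iterative refinement.

The next theorem treats routines whose accuracy can be raised at a polynomial
price, and Monte Carlo routines.

\begin{theorem}\label{thm:priced}
Let each product cost $1$, and write $L=\log\kappa$. As $\kappa\to\infty$, the
following hold.
\begin{enumerate}
\item[(a)] Fix $\gamma>0$, and suppose that an $\eta$-exponential costs
$\eta^{-\gamma}$ for every $\eta\in(0,1]$. Then the optimal cost of inversion
is $\Omega_\gamma(2^{\sqrt{2\gamma L}})$ and
$O_\gamma(2^{\sqrt{2\gamma L}}L^{3/2})$.
\item[(b)] Suppose that each oracle call costs $1$ and, using fresh
randomness, returns $u$ with $\E u=e^{-tA}v$ and
$\E\|u-e^{-tA}v\|^2\le\|v\|^2$. Then the optimal cost of inversion is
$\Omega(2^{2\sqrt L}/L)$ and $O(2^{2\sqrt L}L^2)$.
\end{enumerate}
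\end{theorem}

The upper bounds extend to singular matrices such as graph Laplacians, with
$b$ in the range of $A$ and the nonzero eigenvalues in $[1/\kappa,1]$. The
lower bounds concern black-box reductions for general positive-definite
matrices, which is the setting of the theorem in \cite{SV}. Our hard instances
are not Laplacians. We have not optimized the numerical constants.

Both theorems come from two lemmas that allow an arbitrary schedule of
accuracies. Informally, if accuracy $\eta_j$ has price $2^j$, then a budget of
about $2^k$ buys condition number about $1/(\eta_0\cdots\eta_{k-1})$, and no
more.

\begin{lemma}\label{lem:upper}
Let $\eta_0,\dots,\eta_{k-1}\in(0,2^{-12}]$ satisfy
$\prod_{j<k}(2^{11}\eta_j)\le1/(12\kappa)$. A deterministic algorithm inverts
$A$ using fewer than $2^{k+1}$ products and, for each $j<k$,
$O(2^{k-j}\log^2(1/\eta_j))$ calls for $\eta_j$-exponentials.
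\end{lemma}

\begin{lemma}\label{lem:lower}
Let $k\ge1$ and $1\ge\eta_0\ge\dots\ge\eta_{k-1}>0$ satisfy
\begin{equation}\label{eq:budget}
2\log(64/\eta_{k-1})+\sum_{j<k}\log(64/\eta_j)\le\log\kappa .
\end{equation}
There are a unit vector $b$, a time $t_*\le\kappa$, and jointly distributed
random matrices $A_0,\dots,A_k=A$ with the following properties.
\begin{enumerate}
\item[(i)] Always $\kappa^{-1}I\preceq A\preceq I$, and
$\|e^{-tA_j}-e^{-tA}\|\le\eta_j$ for all $t\ge0$ and $j<k$.
\item[(ii)] Charge $1$ for a product with $A$, and $2^{j+1}-2$ for an exact
evaluation of $e^{-tA_j}v$, $0\le j\le k$. An algorithm whose total charge is
always less than $2^k$ inverts $A$ on $b$ with probability at most $1/10$. The
same holds for finding a vector within $\eta_{k-1}/256$ of $e^{-t_*A}b$.
\end{enumerate}
\end{lemma}

The theorems follow by choosing the schedules.

\subsection*{Proof of Theorem \ref{thm:fixed}}
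Let $L=\log\kappa$ and take every $\eta_j$ equal to $\eta$. Lemma
\ref{lem:upper} applies with $k=\lceil(L+4)/(B-11)\rceil\le L/(B-11)+5$, and
gives the upper bound. For the lower bound, let
$k=\lfloor L/(B+6)\rfloor-2$. If $k\le0$, the stated bound is $0$. Otherwise
\eqref{eq:budget} holds, and $e^{-tA_0}v$ is a valid answer to every oracle
call and has charge $0$. Hence either task requires
$2^k\ge\frac18\kappa^{1/(B+6)}$ products. \qed

\subsection*{Proof of Theorem \ref{thm:priced}}
(a) Apply Lemma \ref{lem:upper} with $\eta_j=2^{-12-j/\gamma}$ and
$k=\lceil\sqrt{2\gamma L}\rceil+4$. An $\eta_j$-exponential costs
$O_\gamma(2^j)$, so the total cost is $O_\gamma(2^kk^3)$.

For the lower bound, let $\eta_j=2^{-j/\gamma}$. The left side of
\eqref{eq:budget} is at most $(k+2+6\gamma)^2/(2\gamma)$, so we may take
$k=\lfloor\sqrt{2\gamma L}-2-6\gamma\rfloor$. Answer a request of price
$c\ge1$ using $A_j$ with $j=\min\{k,\lceil\log c\rceil\}$. This answer is
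valid and its charge is at most $4c$. Hence inversion costs at least
$2^{k-2}$.

(b) By Chebyshev's inequality, the mean of $\lceil90/\eta^2\rceil$ calls has
error at most $\eta\|v\|/3$ with probability at least $9/10$. Form $s$ such
means, and select one that is within $2\eta\|v\|/3$ of more than half of them.
This gives an $\eta$-exponential except with probability $e^{-\Omega(s)}$. Now
run the algorithm of (a) with $\gamma=2$. Taking $s=O(k)$ permits a union
bound over its calls, and the cost is $O(2^kk^4)$.

For the lower bound, let $\eta_j=2^{-j/2}/(2\sqrt k)$. The left side of
\eqref{eq:budget} is at most $(k+16+\log k)^2/4$, so we may take
$k=\lfloor2\sqrt L-\frac12\log L\rfloor-17$. Answer each call with
\[
u=e^{-tA_0}v+\sum_{j<k}2^j\beta_j\left(e^{-tA_{j+1}}-e^{-tA_j}\right)v,
\]
where the $\beta_j\in\{0,1\}$ are fresh, independent, and have mean $2^{-j}$.
Then $\E u=e^{-tA}v$, and the variance is at most
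$\sum_j2^j(2\eta_j)^2\|v\|^2=\|v\|^2$. Only terms with $\beta_j=1$ need to be
evaluated, so the expected charge of a call is at most $6k$. An algorithm of
cost at most $2^k/(12k)$ therefore reaches charge $2^k$ with probability at
most $1/2$. If we halt it just before this happens, it still succeeds with
probability at least $1/6$, contradicting Lemma \ref{lem:lower}. \qed

\subsection{Shifts, Doubling and Localization}\label{sec:outline}

We first explain the ideas informally. The obvious approach is to evaluate the
sum from \cite{SV} with the inaccurate oracle, and then refine. The computed
solution can have an error of size $\eta\kappa\|b\|$ in any direction,
including the top of the spectrum. When $\eta\kappa\gg1$, the residual then
grows instead of shrinking.

However, error at the top of the spectrum can be removed by a solver for a
better conditioned matrix. This suggests building a solver for $A+\mu I$ from
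a solver for $A+\mu'I$, where $\mu'\approx\mu/\eta$. We call the old solver to
make the residual small, correct the solution using exponentials, and call the
old solver again to remove the noise they introduced. The number of calls must
be exactly two, since it determines the exponent. Two things make this
possible. The solvers bound the residual in terms of the norm of the
\emph{solution}, an invariant that reproduces itself with no loss. Also, the
correction is arranged so that the effects of its oracle errors form a
geometric series.

The lower bound has the same doubling structure. Eliminating every other
variable of a tridiagonal matrix leaves a tridiagonal matrix of half the
length. If the off-diagonal entries are about $\eta$ times the pivots, this
elimination is a change of basis within $O(\eta)$ of the identity, and it
shrinks the off-diagonal entries by a factor of about $\eta$. We tune the
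entries so that this happens $k$ times in a row, while the \emph{total} change
of basis stays within $O(\eta)$ of the identity. The result has length $2^k$
and condition number about $\eta^{-k}$, and its exponentials are within
$O(\eta)$ of those of a diagonal matrix. So the oracle need not move any
information along the chain, and a product moves it by one position. Yet
inversion requires moving it from one end to the other.

Each proof needs one elementary analytic fact. The first replaces an average
of exponentials by a short convex combination, which does not amplify oracle
errors.

\begin{fact}\label{fact:quad}
For every integer $m\ge1$ there are $m^2+1$ nodes $s_l\in[0,1]$, and positive
weights $w_l$ of sum $1$, such that
$\left|\int_0^1e^{-sx}ds-\sum_lw_le^{-s_lx}\right|\le2^{1-m}$ for all $x\ge0$.
\end{fact}

\begin{proof}
Use one node on $[0,2^{-m}]$, with error at most $2^{-m}$. On each interval
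$[a,2a]$, $a=2^{-m},\dots,\frac12$, use the $m$-point Gauss--Legendre rule,
which has positive weights and is exact in degree $2m-1$. On this interval,
$s\mapsto e^{-sx}$ differs from its Taylor polynomial of degree $2m-1$ at the
midpoint by at most $(a/2)^{2m}x^{2m}e^{-ax}/(2m)!\le4^{-m}$. So the rule has
error at most $2a\,4^{-m}$, and these errors sum to at most $2^{-m}$.
\end{proof}

The second says that a congruence close to the identity barely changes the
exponentials, whatever the time and the condition number.

\begin{fact}\label{fact:cong}
Let $X,Y$ be positive definite with $X=T^\top YT$. Then, for all $t\ge0$,
\[
\|e^{-tX}-e^{-tY}\|\le3\|T-I\|+3\|T^{-1}-I\|.
\]
\end{fact}

\begin{proof}
For any matrix $E$ and $t>0$, consider $\int_0^te^{-sX}EYe^{-(t-s)Y}ds$. Since
$\|Ye^{-uY}\|\le1/(eu)$, the part over $[0,t/2]$ has norm at most $\|E\|/e$.
Integrating by parts, the remainder equals
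\[
\Big[e^{-sX}Ee^{-(t-s)Y}\Big]_{s=t/2}^{s=t}
+\int_{t/2}^tXe^{-sX}Ee^{-(t-s)Y}ds,
\]
which has norm at most $(2+1/e)\|E\|$. So the whole integral has norm at most
$3\|E\|$. By transposing and exchanging the roles of $X$ and $Y$, the same
bound holds for $\int_0^te^{-sX}XEe^{-(t-s)Y}ds$. Now use
\[
e^{-tX}-e^{-tY}=\int_0^te^{-sX}(Y-X)e^{-(t-s)Y}ds,\qquad
Y-X=(I-T^\top)Y+X(T^{-1}-I).\qedhere
\]
\end{proof}

Several ingredients come from earlier work. Our recursion has the shape of a
multigrid W-cycle \cite{Hack}, and chains of shifts $A+\mu I$ appear in
\cite{KLMMS}. Tracking the forward and backward errors of an inexact solve
separately is standard in iterative refinement \cite{CH}. The correction step
applies the squaring identity of Peng and Spielman \cite{PS} to an
exponential. In Theorem \ref{thm:priced}(b), the selection among means is from
\cite{NY} and the randomized telescoping sum is as in \cite{RG}. Fact
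\ref{fact:cong} is in the spirit of relative perturbation theory \cite{EI}.
The hard matrix runs cyclic reduction \cite{BGN} backwards, and it resembles
P\"oschel's limit-periodic operators with localized eigenvectors \cite{Pos}.

The closest lower bounds are those for algorithms that use products alone.
There, $\Omega(\sqrt\kappa)$ products are needed, both deterministically
\cite{NY} and with randomness \cite{DEM,Sha}; the latter was first shown up to
logarithms in \cite{BHSW}. These results do not apply once exponentials are
available, but we borrow from \cite{DEM,Sha} the use of hidden random
rotations. What is new here is an instance that stays hard given approximate
exponentials at all times, together with an algorithm that matches it.

\section{Proof of Lemma \ref{lem:upper}}

Write $M_\mu=A+\mu I$. Since $e^{-tM_\mu}=e^{-t\mu}e^{-tA}$, the oracle also
supplies $\eta$-exponentials of $M_\mu$ for $\mu\ge0$. We analyze the
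correction step first, and then the recursion.

\subsection{The Correction Step}

\begin{lemma}\label{lem:corr}
Let $\eta\le2^{-12}$, let $\mu,\nu>0$ satisfy $\eta\nu\le\mu$, and put
$M=M_\mu$. Given $r$, one can compute, from $O(\log^2(1/\eta))$
$\eta$-exponentials and no products, a vector $y$ with
\[
\|(M+\nu I)^{-1}(r-My)\|\le75\,\eta\Delta,\qquad\text{where}\quad
\Delta=\|M^{-1}r\|+\|r\|/\nu .
\]
\end{lemma}

\begin{proof}
Let $m=\lceil\log(1/\eta)\rceil$, so that $2^{-m}\le\eta$ and
$m\eta\le1/100$. Put $\tau_i=2^i/\nu$, and define the commuting matrices
\[
P_i=\tfrac12(I+e^{-\tau_iM}),\quad F_i=\tau_i(I-e^{-\tau_iM})^{-1},\quad
H=\int_0^1e^{-s\tau_0M}ds,\quad G=M(M+\nu I)^{-1}.
\]
Directly from the definitions,
\begin{equation}\label{eq:ident}
F_0H=M^{-1},\qquad P_iF_{i+1}=F_i,\qquad (I-P_i)F_i=\tfrac{\tau_i}{2}I,\qquad
\|F_i^{-1}\|\le1/\tau_i .
\end{equation}
The inequality $1/(1-e^{-s})\le1+1/s$ gives $F_i\preceq\tau_iI+M^{-1}$. As
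$1/\mu\le\tau_0/\eta$ and $G(\tau_0I+M^{-1})=\tau_0I$, we obtain
\begin{equation}\label{eq:norms}
\|F_i\|\le\tau_i+\tau_0/\eta,\qquad\|GF_0\|\le\tau_0 .
\end{equation}

\emph{The procedure.} We apply $H$ using Fact \ref{fact:quad}, and each $P_i$
using one oracle call. With $f,f_i,g_i$ denoting the errors made, we compute
\begin{align*}
z_0&=Hr+f, & \|f\|&\le3\eta\|r\|,\\
z_{i+1}&=P_iz_i+f_i, & \|f_i\|&\le\tfrac\eta2\|z_i\|
 &&(i=0,\dots,m-1),\\
y_i&=\tfrac{\tau_i}{2}z_i+P_iy_{i+1}+g_i, & \|g_i\|&\le\tfrac\eta2\|y_{i+1}\|
 &&(i=m-1,\dots,0),
\end{align*}
where $y_m=0$. The output is $y=y_0$.

\emph{The iterates stay bounded.} Let $x_i=F_iz_i$. Then
$x_0=M^{-1}r+F_0f$, so $\|x_0\|\le4\Delta$ by \eqref{eq:norms}. By
\eqref{eq:ident}, $x_{i+1}=x_i+F_{i+1}f_i$ and
$\|f_i\|\le\eta\|x_i\|/(2\tau_i)$. Hence \eqref{eq:norms} gives
\begin{equation}\label{eq:noise}
\max\{\|F_if_i\|,\|F_{i+1}f_i\|\}\le(\eta+2^{-i-1})\|x_i\|.
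\end{equation}
It follows that $\|x_i\|\le e^{m\eta+1}\|x_0\|\le\Lambda$ for all $i\le m$,
where $\Lambda=12\Delta$.

Next let $\xi_i=y_i-x_i$, so that $\xi_m=-x_m$. By \eqref{eq:ident},
$x_i=\frac{\tau_i}2z_i+P_ix_i$. Subtracting this from the definition of $y_i$
yields
\begin{equation}\label{eq:xi}
\xi_i=P_i(y_{i+1}-x_i)+g_i=P_i\xi_{i+1}+F_if_i+g_i .
\end{equation}
Using \eqref{eq:noise}, $\|P_i\|\le1$ and
$\|y_{i+1}\|\le\|\xi_{i+1}\|+\Lambda$, we get
\[
\|\xi_i\|\le(1+\eta/2)\|\xi_{i+1}\|+(2\eta+2^{-i-1})\Lambda .
\]
Therefore $\|\xi_i\|\le e^{m\eta/2}(2+2m\eta)\Lambda\le3\Lambda$ for all $i$.
In particular $\|y_i\|\le4\Lambda$ and $\|g_i\|\le2\eta\Lambda$.

\emph{The errors form a geometric series.} By \eqref{eq:ident},
$P_0\cdots P_{i-1}=F_0F_i^{-1}$. Unrolling \eqref{eq:xi} thus gives
\[
y-M^{-1}r=F_0f+\xi_0
=F_0\Big(f+\sum_{i<m}\big(f_i+F_i^{-1}g_i\big)-F_m^{-1}x_m\Big).
\]
Multiply by $G$, and use $\|GF_0\|\le\tau_0$ and $\tau_0/\tau_i=2^{-i}$:
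\[
\|G(y-M^{-1}r)\|\le3\eta\Delta
+\sum_{i<m}2^{-i}\left(\tfrac12\eta\Lambda+2\eta\Lambda\right)+2^{-m}\Lambda
\le3\eta\Delta+6\eta\Lambda=75\,\eta\Delta .
\]
The left side is the quantity in the statement.
\end{proof}

\subsection{The Recursion and Proof of Lemma \ref{lem:upper}}

A \emph{$\mu$-solver} is a procedure that maps every $b$ to some $y$ with
\[
\|b-M_\mu y\|\le\mu\|M_\mu^{-1}b\|.
\]
The map $b\mapsto b/2$ is a $2$-solver, because
$\|Ab/2\|\le\|b\|/2\le2\|M_2^{-1}b\|$. Suppose that a $\mu'$-solver maps $r$
to $y$, and that $0\le\mu\le\mu'$. Since $\|M_{\mu'}^{-1}\|\le1/\mu'$ and
$r-M_\mu y=(r-M_{\mu'}y)+(\mu'-\mu)y$, we have
\begin{equation}\label{eq:solver}
\|y\|\le2\|M_{\mu'}^{-1}r\|,\qquad
\|r-M_\mu y\|\le3\mu'\|M_{\mu'}^{-1}r\|.
\end{equation}

\begin{lemma}\label{lem:double}
Let $\eta\le2^{-12}$ and $\mu=2^{11}\eta\mu'$. A $\mu$-solver can be built
from two calls to a $\mu'$-solver, two products, and $O(\log^2(1/\eta))$
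$\eta$-exponentials.
\end{lemma}

\begin{proof}
Put $\nu=\mu'-\mu$, so that $\nu\ge\mu'/2$ and $\eta\nu\le\mu$. Let
$x=M_\mu^{-1}b$.

First apply the $\mu'$-solver to $b$, obtaining $y^{(1)}$, and compute
$r_1=b-M_\mu y^{(1)}$. As $\|M_{\mu'}^{-1}b\|\le\|x\|$, \eqref{eq:solver}
gives $\|r_1\|\le6\nu\|x\|$ and
$\|M_\mu^{-1}r_1\|=\|x-y^{(1)}\|\le3\|x\|$.

Next apply Lemma \ref{lem:corr} to $r_1$, obtaining $y^{(2)}$, and compute
$r_2=r_1-M_\mu y^{(2)}$. Here $\Delta\le9\|x\|$, so
$\|M_{\mu'}^{-1}r_2\|\le675\,\eta\|x\|$.

Finally apply the $\mu'$-solver to $r_2$, obtaining $y^{(3)}$, and output
$y=y^{(1)}+y^{(2)}+y^{(3)}$. By \eqref{eq:solver},
\[
\|b-M_\mu y\|=\|r_2-M_\mu y^{(3)}\|\le2025\,\eta\mu'\|x\|\le\mu\|x\|.\qedhere
\]
\end{proof}

Now set $\mu_0=2$ and $\mu_{j+1}=2^{11}\eta_j\mu_j$, so that
$\mu_k\le1/(6\kappa)$. Applying Lemma \ref{lem:double} $k$ times gives a
$\mu_k$-solver. One run of it invokes the $\mu_{j+1}$-solver $2^{k-j-1}$
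times, which gives the stated numbers of products and exponentials. By
\eqref{eq:solver} with $\mu=0$, its output satisfies
$\|b-Ay\|\le\|A^{-1}b\|/(2\kappa)$. Consequently,
\[
\|y-A^{-1}b\|_A\le\sqrt\kappa\,\|b-Ay\|
\le\frac{\|A^{-1}b\|}{2\sqrt\kappa}\le\frac12\|A^{-1}b\|_A ,
\]
which proves Lemma \ref{lem:upper}. Only this last step uses the lower bound
on the spectrum. It remains valid for singular $A$, with the pseudoinverse,
when $b$ is in the range of $A$.

\section{Proof of Lemma \ref{lem:lower}}

We construct a tridiagonal matrix $J$, and show that its exponentials are
approximately local while its inverse couples its two ends. We then hide $J$
behind random rotations.

\subsection{A Hierarchical Tridiagonal Matrix}

Let $N=2^k$, and index coordinates by the \emph{sites} $0,1,\dots,N$. For
$p\ge1$, the \emph{level} $\ell(p)$ is the exponent of the largest power of
$2$ dividing $p$. Set $\ell(0)=k+1$. The \emph{parents} of $p\ge1$ are those
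of $p\pm2^{\ell(p)}$ that are sites; they have higher level than $p$. Thus $0$
has no parent, $N$ has the single parent $0$, and every other site has two.
The parameters are
\begin{gather*}
\theta_j=\eta_j/32\quad(j<k),\qquad\theta=\theta_k=\theta_{k-1},\\
d_0=\tfrac12,\qquad d_{i+1}=\tfrac12\theta_id_i\quad(i<k),\qquad
\delta=d_{k+1}=\theta^2d_k .
\end{gather*}
Condition \eqref{eq:budget} says exactly that $\delta\ge2/\kappa$. Let $D$ be
diagonal with $D_{pp}=d_{\ell(p)}$. Let
\[
W_{pq}=\theta_{\ell(q)-1}\,2^{\ell(p)+1-\ell(q)}
\quad\text{if $q$ is a parent of $p$,}
\]
and $W_{pq}=0$ otherwise. For $0\le j<k$, obtain $W_j$ from $W$ by zeroing the
columns of level greater than $j$. In particular $W_0=0$. Define
\[
J=(I-W)^\top D(I-W),\qquad J_j=(I-W_j)^\top D(I-W_j).
\]

\begin{lemma}\label{lem:local}
The matrix $J$ is tridiagonal and $\kappa^{-1}I\preceq J\preceq I$. For $j<k$
and $t\ge0$, we have $\|e^{-tJ}-e^{-tJ_j}\|\le\eta_j$, and
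$(e^{-tJ_j})_{pq}=0$ whenever $|p-q|>2^{j+1}-2$.
\end{lemma}

\begin{proof}
Expand
\begin{equation}\label{eq:form}
z^\top Jz=\sum_pd_{\ell(p)}\Big(z_p-\sum_qW_{pq}z_q\Big)^2 .
\end{equation}
Each cross term joins either a site to a parent, or the two parents of a site.
The two parents of a site $s$ of level $i<k$ are consecutive multiples of
$2^{i+1}$. One of them, $p$, has level $i+1$, and the other, $q$, is a parent
of $p$. Conversely, each pair of a site $p$ of positive level and a parent $q$
arises in this way from exactly one $s$, its midpoint. Since $W_{sp}=\theta_i$
and $W_{sq}=W_{pq}/2$,
\[
J_{pq}=d_iW_{sp}W_{sq}-d_{i+1}W_{pq}=0 .
\]
The remaining cross terms join a site of level $0$ to its neighbors. So $J$ is
tridiagonal.

A site is a parent of at most two sites at each lower level. Hence the
nonnegative matrix $W-W_j$ has column sums at most $4\theta_j$ and row sums at
most $2\theta_j$, which gives $\|W-W_j\|\le\sqrt8\,\theta_j\le3\theta_j$.
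Likewise $\|W\|,\|W_j\|\le3\theta_0\le3/32$. By the Courant--Fischer theorem,
with eigenvalues listed in increasing order,
\begin{equation}\label{eq:eig}
0.8\,\lambda_i(D)\le\lambda_i(J)\le1.2\,\lambda_i(D).
\end{equation}
In particular $\kappa^{-1}I\preceq J\preceq I$.

Next, $J=T^\top J_jT$ for $T=(I-W_j)^{-1}(I-W)$. The matrices
$T-I=(I-W_j)^{-1}(W_j-W)$ and $T^{-1}-I=(I-W)^{-1}(W-W_j)$ have norm at most
$4\theta_j$. Fact \ref{fact:cong} now gives
$\|e^{-tJ}-e^{-tJ_j}\|\le24\theta_j\le\eta_j$.

Finally, if $(W_j)_{pq}\ne0$, then $p$, $q$ and all sites between them have
level at most $j$. So $W_j$ is block diagonal. Each multiple of $2^{j+1}$ is a
block by itself, and each run of $2^{j+1}-1$ sites between two such multiples
is a block. The matrices $J_j$ and $e^{-tJ_j}$ have the same block structure.
\end{proof}

\begin{lemma}\label{lem:ends}
We have $(J^{-1})_{00}=1/\delta$ and $(J^{-1})_{N0}=\theta/\delta$. Moreover,
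$(e^{-t_*J})_{N0}\ge\theta/4$ for $t_*=1/\delta\le\kappa$.
\end{lemma}

\begin{proof}
Row $0$ of $W$ vanishes, so $J^{-1}e_0=v/\delta$, where $v-Wv=e_0$. Then
$v_0=1$ and $v_N=W_{N0}=\theta$, which proves the first claim.

Let $\lambda$ be the least eigenvalue of $J$, with unit eigenvector $\phi$. By
\eqref{eq:eig} and the value of $(J^{-1})_{00}$, we have
$0.8\,\delta\le\lambda\le\delta$. All other eigenvalues are at least
$0.8\,d_k=0.8\,\delta/\theta^2$. Therefore
\[
\theta=\delta(J^{-1})_{N0}\le(\delta/\lambda)\phi_0\phi_N+1.25\,\theta^2 .
\]
As $\theta\le1/32$, this gives $\phi_0\phi_N\ge\frac34\theta$. Hence
$(e^{-t_*J})_{N0}\ge\frac{3}{4e}\theta-e^{-0.8/\theta^2}\ge\theta/4$.
\end{proof}

\subsection{Following a Chain of Random Rotations}

Let $R=(N+1)^3$ and $n>R$. Let $O_1,\dots,O_N$ be independent, uniformly
random $n\times n$ orthogonal matrices. Fix a unit vector $u_0\in\R^n$, and
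put $u_p=O_pu_{p-1}$. In one \emph{round}, an algorithm submits at most
$(N+1)^2$ queries of the form $O_pv$ or $O_p^\top v$, and then receives all
the answers.

\begin{lemma}\label{lem:chain}
If an algorithm uses at most $N-1$ rounds and outputs $w$ with $\|w\|\le1$,
then $\E|\langle w,u_N\rangle|\le N\sqrt{R/(n-R)}$.
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic and uses exactly $N-1$
rounds. Add the query $O_su_{s-1}$ to round $s$, and let $\mathcal F_s$ be the
resulting transcript after $s$ rounds. It determines $u_s$. There are at most
$R$ queries in all.

Let $V_p^s$ be the span of the arguments of the queries to $O_p$, and of the
answers to the queries to $O_p^\top$, in the first $s$ rounds. The transcript
$\mathcal F_s$ determines the restriction of $O_p$ to $V_p^s$. Given
$\mathcal F_s$, the matrices $O_p$ are independent, and each is uniform among
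the orthogonal matrices with that restriction. To see this, reveal the answers
one at a time. Each query is determined by the past and involves only one
matrix. Conditioning a uniform isometry on the image or preimage of one vector
leaves a uniform isometry between the orthogonal complements
(cf.\ \cite[Lemma 3]{Sha}).

Put $K_s=V_{s+1}^s$ for $0\le s<N$, and $K_N=\operatorname{span}(w)$. Let
$\Pi_s$ be the orthogonal projection onto $K_s$, so that $\Pi_0=0$. For
$1\le s\le N$, write
\[
u_s=O_s\Pi_{s-1}u_{s-1}+g,\qquad g=O_s(I-\Pi_{s-1})u_{s-1}.
\]
Given $\mathcal F_{s-1}$, the vector $g$ is uniform on a sphere of radius at
most $1$ in a subspace of dimension at least $n-R$. If $s<N$, then $K_s$ is a
function of $\mathcal F_{s-1}$ and $O_{s+1}$. If $s=N$, it is a function of
$\mathcal F_{s-1}$ alone. In both cases it is conditionally independent of $g$
and has dimension at most $R$. Hence $\E\|\Pi_sg\|^2\le R/(n-R)$, and
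\[
\E\|\Pi_su_s\|\le\E\|\Pi_{s-1}u_{s-1}\|+\sqrt{R/(n-R)} .
\]
Sum over $s$, and note that $|\langle w,u_N\rangle|\le\|\Pi_Nu_N\|$.
\end{proof}

\subsection{The Hard Instance and Proof of Lemma \ref{lem:lower}}

Take $n\ge R+R(160N/\theta)^2$. Let $U_0=I$ and $U_p=O_p\cdots O_1$, and let
$U$ be block diagonal with blocks $U_0,\dots,U_N$. The instance is
\[
A=A_k=U(J\otimes I_n)U^\top,\qquad A_j=U(J_j\otimes I_n)U^\top\quad(j<k),
\qquad b=e_0\otimes u_0,\qquad t_*=1/\delta .
\]
Property (i) follows from Lemma \ref{lem:local}. Note that $A_0=D\otimes I_n$
is a fixed diagonal matrix, which the algorithm may know. For any function
$h$, block $p$ of $h(A)b$ is $h(J)_{p0}\,u_p$.

We first check that each operation can be simulated in at most as many rounds
as its charge. Block $(p,q)$ of $A$ is $J_{pq}U_pU_q^\top$, and block $(p,q)$
of $e^{-tA_j}$ is $(e^{-tJ_j})_{pq}U_pU_q^\top$. The matrix $U_pU_q^\top$ is a
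product of $|p-q|$ of the rotations or their transposes, and all $(N+1)^2$
pairs $(p,q)$ can be processed in parallel. By Lemma \ref{lem:local}, a
product with $A$ takes one round, and $e^{-tA_j}v$ takes at most $2^{j+1}-2$
rounds when $j<k$. An evaluation with $j=k$ has charge at least $2^k$ and
cannot be made. So an algorithm of total charge less than $N$ is simulated in
at most $N-1$ rounds.

Let $x=(x_0,\dots,x_N)$ be its output, split into blocks. Let
$w=x_N/\|x_N\|$, or $w=0$ if $x_N=0$. We claim that success at either task
implies
\begin{equation}\label{eq:corr}
\langle w,u_N\rangle\ge\theta/16 .
\end{equation}

Suppose that $x$ solves the inversion problem. By Lemma \ref{lem:ends},
$\|A^{-1}b\|_A^2=1/\delta$. Thus $\|x\|_A\le\frac32\delta^{-1/2}$, and
\eqref{eq:eig} gives $\|x\|\le2/\delta$. Define $z\in\R^{N+1}$ by
$z_p=(J^{-1})_{p0}-\langle x_p,u_p\rangle$. The orthonormal vectors
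$e_p\otimes u_p$ span an invariant subspace on which $A$ acts as $J$, and $z$
lists the coordinates of $A^{-1}b-x$ along them. Keeping only the terms $p=N$
and $p=0$ of \eqref{eq:form}, we get
\[
\frac1{4\delta}\ \ge\ \|A^{-1}b-x\|_A^2\ \ge\ z^\top Jz\ \ge\
d_k\left((z_N-\theta z_0)^2+(\theta z_0)^2\right)\ \ge\ \frac{d_kz_N^2}{2}.
\]
Since $d_k=\delta/\theta^2$, this says $|z_N|\le\theta/(\sqrt2\,\delta)$.
Hence $\langle x_N,u_N\rangle=\theta/\delta-z_N\ge\theta/(4\delta)$, and
\eqref{eq:corr} follows.

Suppose instead that $\|x-e^{-t_*A}b\|\le\eta_{k-1}/256=\theta/8$. Then
$\|x\|\le2$, and Lemma \ref{lem:ends} gives
$\langle x_N,u_N\rangle\ge\theta/4-\theta/8$. Again \eqref{eq:corr} follows.

By Lemma \ref{lem:chain} and Markov's inequality, \eqref{eq:corr} has
probability at most $(16N/\theta)\sqrt{R/(n-R)}\le1/10$. This establishes
property (ii), and with it Lemma \ref{lem:lower}.

\begin{thebibliography}{99}

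\bibitem{BM} G.~Beylkin and L.~Monz\'on.
Approximation by exponential sums revisited.
\emph{Appl. Comput. Harmon. Anal.}, 28, 2010.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth.
The gradient complexity of linear regression.
In \emph{COLT}, 2020. arXiv:1911.02212.

\bibitem{BGN} B.~L. Buzbee, G.~H. Golub, and C.~W. Nielson.
On direct methods for solving Poisson's equations.
\emph{SIAM J. Numer. Anal.}, 7, 1970.

\bibitem{CH} E.~Carson and N.~J. Higham.
Accelerating the solution of linear systems by iterative refinement in three
precisions. \emph{SIAM J. Sci. Comput.}, 40, 2018.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer.
The matrix-vector complexity of $Ax=b$.
In \emph{COLT}, 2026. arXiv:2602.04842.

\bibitem{EI} S.~C. Eisenstat and I.~C.~F. Ipsen.
Relative perturbation techniques for singular value problems.
\emph{SIAM J. Numer. Anal.}, 32, 1995.

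\bibitem{Hack} W.~Hackbusch.
\emph{Multi-Grid Methods and Applications}. Springer, 1985.

\bibitem{KLMMS} M.~Kapralov, Y.~T. Lee, C.~Musco, C.~Musco, and A.~Sidford.
Single pass spectral sparsification in dynamic streams.
In \emph{FOCS}, 2014.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OSV} L.~Orecchia, S.~Sachdeva, and N.~K. Vishnoi.
Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time
spectral algorithm for balanced separator. In \emph{STOC}, 2012.

\bibitem{PS} R.~Peng and D.~A. Spielman.
An efficient parallel solver for SDD linear systems. In \emph{STOC}, 2014.

\bibitem{Pos} J.~P\"oschel.
Examples of discrete Schr\"odinger operators with pure point spectrum.
\emph{Comm. Math. Phys.}, 88, 1983.

\bibitem{RG} C.-H. Rhee and P.~W. Glynn.
Unbiased estimation with square root convergence for SDE models.
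\emph{Oper. Res.}, 63, 2015.

\bibitem{SVsurvey} S.~Sachdeva and N.~K. Vishnoi.
Approximation theory and the design of fast algorithms.
arXiv:1309.4882, 2013.

\bibitem{SV} S.~Sachdeva and N.~K. Vishnoi.
Matrix inversion is as easy as exponentiation. arXiv:1305.0526, 2013.

\bibitem{Sha} O.~Shamir.
A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

\end{thebibliography}
\end{document}
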